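# A square-root law for private estimation of U statistics of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study differentially private estimation of the mean $\theta(P)$ of a bounded kernel whose degree $k$ may grow with the sample size $n$. Known error bounds for private U statistics are vacuous once $k$ exceeds $n\epsilon$. We show that, apart from the classical two-point obstruction, the true threshold is $n\sqrt\epsilon$. For every kernel, we give an $\epsilon$-private estimator whose error at every $P$ is at most the total variation modulus of $\theta$ at radius $\tilde O(1/n\epsilon)$, plus $\tilde O(\sqrt{k/n}+k/(n\sqrt\epsilon))$. Every statistical procedure defines such a kernel, so the result applies well beyond U statistics. Any $k$-sample test that tolerates a perturbation of the sampling distribution of size $\rho$ in total variation can be made private with $\tilde O(k/\sqrt\epsilon)+O(1/\rho\epsilon)$ samples, whereas subsample-and-aggregate uses $k/\epsilon$. We prove lower bounds that match up to one logarithm, and up to constants when $\rho$ is constant.

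**Keywords:** U statistics, private estimation, subsample-and-aggregate, robustness, Hájek projection, modulus of continuity

## 1. Introduction

A U statistic averages a kernel $h(X_1,\dots,X_k)$ over all $k$-element subsets of a sample (Hoeffding, 1948). Kernels of large degree arise in subsampling and in random forests (Peng et al., 2019). In fact, the acceptance probability of any $k$-sample test is the mean of a kernel of degree $k$ with values in $[0,1]$. The dependence of private error on the degree therefore governs the cost of making an arbitrary procedure private.

Chaudhuri, Loh, Pandey, and Sarkar (2024a,b) developed private estimators of U statistics in the central model. For bounded kernels, their private error is of order $k/n\epsilon$ in general. When the local Hájek projections concentrate, it improves to a bound containing $(k/n\epsilon)^2$. Both bounds require $n\gtrsim k/\epsilon$, which is also the cost of subsample-and-aggregate (Nissim et al., 2007).

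Sometimes this cost is necessary for a simple reason. A private algorithm cannot distinguish distributions at total variation distance $c/n\epsilon$ (Chaudhuri and Hsu, 2012), and $\theta$ can change by order $k/n\epsilon$ over that distance. For many kernels, however, $\theta$ changes far less. This leaves two questions:

1. If $\theta$ is nearly constant around $P$, can it be estimated privately when $k\gg n\epsilon$?
2. If a problem can be solved with $k$ samples and the two-point obstruction is absent, how many samples does privacy require?

We answer both. For every bounded kernel, one private estimator has error at most

$$\sup_{\mathrm{TV}(Q,P)\le \tilde O(1/n\epsilon)}|\theta(Q)-\theta(P)|+\tilde O\left(\sqrt{\frac kn}+\frac{k}{n\sqrt\epsilon}\right)$$

at every $P$ (Theorem 4). For problems with $N$ answers that have a $k$-sample solution robust to perturbations of size $\rho$, the worst-case private sample complexity is

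$$\tilde\Theta\left(k\sqrt{\frac{\log N}{\epsilon}}\right)+\Theta\left(\frac{\log N}{\rho\epsilon}\right) \tag{1}$$

(Theorems 7 and 8). Neither upper bound depends on the data domain.

The general reductions from robustness to privacy of Asi et al. (2023) and Hopkins et al. (2023) assume robustness to an adversary who sees the sample. We assume only correctness on i.i.d. data from nearby distributions, which can need polynomially fewer samples (Canonne et al., 2023). The black-box mechanisms of Fang et al. (2022) and Linder et al. (2025) have error governed by the effect of deleting points from the given dataset. Steinke and Steinke (2026) obtain statistical guarantees for such mechanisms by a union bound over evaluations, which requires a correspondingly small failure probability.

The closest structural result is that of Blanc and Valiant (2025). They show that subsampling $k$ points out of order $k^4$ neutralizes adaptively chosen deletions. Combined with Linder et al. (2025), this gives a private test with $O(k^4+1/\rho\epsilon)$ samples. To our knowledge, this bound and $k/\epsilon$ are the best that follow from earlier work. Since $2k/\sqrt\epsilon\le\rho k^2+1/\rho\epsilon$, Eq 1 improves on both, up to its logarithm, whenever $\rho\ge1/k$.

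Our mechanisms are variants of the black-box mechanisms above. The new ingredient in the upper bounds is Theorem 11. It says that deleting $m$ adversarially chosen points moves a U statistic little more than perturbing the population by $O(m/n)$, for $m$ up to nearly $(n/k)^2$. A sensitivity bound reaches only $m\approx n/k$.

Section 2 gives background, and Section 3 states the main results. Section 4 proves the deletion theorem and the upper bounds. Section 5 gives applications, and Section 6 discusses limitations. Auxiliary results and lower bounds are proved in the appendices.

## 2. Background and problem setup

Let $h:\mathcal X^k\to[0,1]$ be a known symmetric measurable kernel, and let $\mathbf X=(X_1,\dots,X_n)$ be i.i.d. from an unknown $P$. For a distribution $Q$, let $\theta(Q)=\int h\,dQ^k$. Define

$$\theta^+_\rho(P)=\sup_{\mathrm{TV}(Q,P)\le\rho}\theta(Q),\qquad \theta^-_\rho(P)=\inf_{\mathrm{TV}(Q,P)\le\rho}\theta(Q),\qquad \omega_P(\rho)=\sup_{\mathrm{TV}(Q,P)\le\rho}|\theta(Q)-\theta(P)|.$$

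For $D\subseteq[n]$, let $U_{-D}(h)$ be the U statistic computed from the points with indices outside $D$.

Throughout, $0<\epsilon\le1$ and $0<\beta\le1/2$. Logarithms are natural, and $c,C$ are positive universal constants that may change between occurrences. We write $\mathrm{KL}$ for relative entropy, $I$ for mutual information, $\mathcal L$ for the law of a random variable, and $\mathrm{clip}$ for projection onto $[-1,1]$. On a finite set, $\langle f,\mu\rangle=\sum_x f(x)\mu(x)$ and $\|f\|_\mu^2=\langle f^2,\mu\rangle$.

### 2.1. Hájek projections

The influence function of $\theta$ at $Q$ is the rescaled Hájek projection

$$\phi_Q(x)=k\left(\int h(x,\cdot)\,dQ^{k-1}-\theta(Q)\right).$$

Given $j$ independent draws from $Q$, let $\hat\phi_j(x)$ be the same expression with both means replaced by their U statistics. This is an out-of-sample version of the local Hájek projection of Chaudhuri et al. (2024a,b).

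**Lemma 1** *We have $\|\phi_Q\|_Q^2\le k/4$. For $j\ge2k$, we have $\mathbb E\|\hat\phi_j-\phi_Q\|_Q^2\le k^2/j$.*

The usual variance bound at a fixed $x$ is of order $k^3/j$. The factor of $k$ saved by averaging over $x\sim Q$ is essential in Section 4.

### 2.2. Differential privacy

**Definition 2** *An algorithm $\mathcal A$ is $\epsilon$-differentially private if $\Pr(\mathcal A(\mathbf X)\in E)\le e^\epsilon\Pr(\mathcal A(\mathbf X')\in E)$ for all events $E$ and all datasets $\mathbf X,\mathbf X'$ differing in one entry.*

**Exponential mechanism.** Suppose each of finitely many losses $L_i(\mathbf X)$ changes by at most 1 when one entry changes. Then sampling $i$ with probability proportional to $e^{-\epsilon L_i/2}$ is $\epsilon$-private (McSherry and Talwar, 2007).

**Lower bounds.** We use a standard form of the packing and coupling methods (Hardt and Talwar, 2010; Acharya et al., 2018).

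**Lemma 3** *Let $N\ge2$. Suppose each of the random datasets $\mathbf X^1,\dots,\mathbf X^N$ can be coupled to a random dataset $\mathbf X^0$ with expected Hamming distance at most $s$. If an $\epsilon$-private algorithm outputs $z$ on $\mathbf X^z$ with probability at least $3/4$ for every $z\in[N]$, then $\epsilon s\ge c\log N$.*

In particular, if $\mathrm{TV}(P,Q)\le c/n\epsilon$, no private estimator has error below $|\theta(P)-\theta(Q)|/2$ with probability $3/4$ at both $P$ and $Q$. We call this the two-point bound.

## 3. Main results

### 3.1. Kernels of arbitrary degree

Fix a deletion budget $m\le n-k$. For a threshold $y$, define

$$s_{\mathbf X}(h,y)=\min\big\{|D_0| : U_{-D}(h)\ge y\ \text{ for every } D\supseteq D_0\text{ with }|D|=m\big\}.$$

This is a form of the shifted inverse score (Fang et al., 2022; Linder et al., 2025). The condition is vacuous when $|D_0|=m+1$, so the score lies in $\{0,\dots,m+1\}$. It changes by at most 1 when one entry changes, because we can add that entry's index to $D_0$. Also,

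$$s_{\mathbf X}(h,y)=0\iff\min_{|D|=m}U_{-D}(h)\ge y,\qquad s_{\mathbf X}(h,y)=m+1\iff\max_{|D|=m}U_{-D}(h)<y. \tag{2}$$

**Algorithm 1** PrivateMeanDeletion$(\mathbf X,h,\epsilon,\beta)$

1. Set $G\leftarrow\lceil\sqrt{n/k}\rceil$ and $m\leftarrow\lceil4\epsilon^{-1}\log(3(G+1)/\beta)\rceil$.
2. For $i=0,\dots,G+1$, set $s_i\leftarrow s_{\mathbf X}(h,i/G)$.
3. For $i=0,\dots,G$, set $L_i\leftarrow\max\{s_i,\ m+1-s_{i+1}\}$.
4. Draw $i$ with probability proportional to $e^{-\epsilon L_i/2}$, and return $\tilde\theta=i/G$.

Define

$$\gamma=\sqrt{\frac{k\log(1/\beta)}{n}}+\frac{k\sqrt m}{n}\log\frac{en}{k}. \tag{3}$$

**Theorem 4** *Suppose $n\ge C(k+m)$. Algorithm 1 is $\epsilon$-differentially private. For every $P$, with probability at least $1-\beta$,*

$$\theta^-_{Cm/n}(P)-C\gamma\ \le\ \tilde\theta\ \le\ \theta^+_{Cm/n}(P)+C\gamma.$$

*In particular, $|\tilde\theta-\theta(P)|\le\omega_P(Cm/n)+C\gamma$.*

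**Remark 5** *Since $\omega_P(\rho)\le k\rho$, this recovers the worst-case rate $\sqrt{k/n}+k/n\epsilon$ up to logarithms. The whole factor $1/\epsilon$ now sits inside the modulus, where the two-point bound shows it must appear. The remaining term $\gamma$ is small for $k$ up to $n\sqrt\epsilon$, apart from logarithms. The algorithm needs no knowledge of the modulus.*

### 3.2. Arbitrary estimators

Let $\mathcal T$ be a metric space covered by $N\ge2$ closed balls of radius $r\ge0$. Let $\hat\tau$ be a possibly randomized $\mathcal T$-valued estimator that uses $k$ samples. Choosing among $N$ answers is the case $r=0$.

**Definition 6** *The estimator $\hat\tau$ is $\rho$-robust at $(P,\tau)$ if, for every $Q$ with $\mathrm{TV}(Q,P)\le\rho$, its output on $k$ i.i.d. draws from $Q$ is within $r$ of $\tau$ with probability at least $3/4$.*

**Algorithm 2** PrivateSelect$(\mathbf X,\hat\tau,\epsilon,\beta)$

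1. Set $m\leftarrow\lceil2\epsilon^{-1}\log(2N/\beta)\rceil$.
2. For each center $z$ of the cover, let $h_z(x_1,\dots,x_k)$ be the probability that $\hat\tau$, run on these points in random order, is within $2r$ of $z$.
3. Return a center $z$ drawn with probability proportional to $\exp(-\epsilon\, s_{\mathbf X}(h_z,2/3)/2)$.

**Theorem 7** *Let $0<\rho\le1$, and suppose that either*

$$n\ge C\left(k\sqrt m\,\log(em)+k\log\frac1\beta+\frac m\rho\right)\qquad\text{or}\qquad n\ge C\left(k\sqrt m+\frac m{\rho^2}\right).$$

*Algorithm 2 is $\epsilon$-differentially private. Whenever $\hat\tau$ is $\rho$-robust at $(P,\tau)$, the output is within $3r$ of $\tau$ with probability at least $1-\beta$.*

### 3.3. Lower bounds

**Theorem 8** *Let $N\ge2$ and $C/k\le\rho\le1/100$. There are families $\mathcal P_1,\dots,\mathcal P_N$ of distributions on a finite set with the following two properties.*

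*(i) Some $k$-sample estimator is $\rho$-robust at $(P,z)$, with $r=0$, for all $z$ and all $P\in\mathcal P_z$.*

*(ii) Every $\epsilon$-private algorithm that outputs $z$ with probability at least $3/4$, for all $z$ and all $P\in\mathcal P_z$, requires*

$$n\ge c\left(k\sqrt{\frac{\log N}{\epsilon}}+\frac{\log N}{\rho\epsilon}\right).$$

The next result concerns the additive term in Theorem 4. It covers degrees $k\ge n\epsilon$, where $k/(n\sqrt\epsilon)$ is at least $\sqrt{k/n}$.

**Theorem 9** *Let $A\ge C\log n$, $CA^2/\sqrt n\le\epsilon\le1$, and $n\epsilon\le k\le n\sqrt\epsilon$. Put $\rho=A/n\epsilon$. There is a kernel of degree $k$ for which no $\epsilon$-private estimator satisfies*

$$\theta_\rho^-(P)-\frac{ck}{n\sqrt{A\epsilon}}\ \le\ \tilde\theta\ \le\ \theta_\rho^+(P)+\frac{ck}{n\sqrt{A\epsilon}}$$

*with probability at least $3/4$ for every $P$.*

**Remark 10** *Take $\beta=1/4$, so that $m\asymp\epsilon^{-1}\log N$. Theorems 7 and 8 then match up to the factor $\log(em)$ in the first term. For constant $\rho$, they match up to constants. Both lower bounds apply to all private algorithms, regardless of running time.*

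## 4. Stability of U statistics under deletion

**Theorem 11** *Let $m\ge\log(1/\beta)$ and $n\ge C(k+m)$. Let $\gamma$ be as in Eq 3, and put $\gamma_0=\sqrt{k/n}+k\sqrt m/n$. Each of the following holds with probability at least $1-\beta$:*

$$\text{(i)}\quad\max_{|D|=m}U_{-D}(h)\le\theta^+_{Cm/n}(P)+C\gamma,\qquad\qquad\text{(ii)}\quad\max_{|D|=m}U_{-D}(h)\le\theta^+_{C\sqrt{m/n}}(P)+C\gamma_0.$$

Applying the theorem to $1-h$ gives the corresponding bounds on the minimum.

Write $\eta=m/n$ and $b=\log(1/\beta)$. By Lemma A.1, we may assume that $\mathcal X$ is finite and $P$ is strictly positive. Fix $a$ such that

$$\mathcal B=\Big\{\max_{|D|=m}U_{-D}(h)\ge a\Big\}\quad\text{has probability at least }\beta. \tag{4}$$

It suffices to show that $a$ is at most each right-hand side in the theorem.

The proof has three steps. First, we replace the retained points by i.i.d. draws from a distribution within $\eta$ of a random distribution $R$. Conditioning may leave $R$ at distance $\sqrt\eta$ from $P$, which is too far for (i). Second, we show that if (i) fails, a clipped Hájek projection separates $R$ from $P$. Third, we show that Hájek projections carry too little information to do so.

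### 4.1. Conditioning on retained points

We remove correlations by conditioning. This device appears in correlation rounding (Raghavendra and Tan, 2012), in finite de Finetti theorems (Berta et al., 2024), and in Blanc and Valiant (2025). Here we need its cost to scale with $m$ rather than $n$.

**Lemma 12** *Under Eq 4, there are a finitely supported random variable $W$ and distributions $Q^\circ,R$, both functions of $W$, such that:*

*(a) $\mathbb E(a-\theta(Q^\circ))_+\le C_1\gamma_0$ for a universal constant $C_1$;*

*(b) $R\ge(1-\eta)Q^\circ$ pointwise;*

*(c) $\mathbb E\,\mathrm{KL}(R\|P)\le6\eta$;*

*(d) $\mathbb E\,\mathrm{KL}(\mathbb E[R\mid W']\,\|\,P)\le2(I(W;W')+b)/n$ for every finitely supported $W'$ jointly distributed with $W$.*

**Proof** Draw $\mathbf X$ from $P^n$ conditioned on $\mathcal B$, and choose $D$ uniformly among the maximizers. The pairs $(X_i,\mathbb 1\{i\in D\})$ are exchangeable. Hence the sequence $Y_1,\dots,Y_{n-m}$ of retained points, listed in index order, is exchangeable and independent of $D$.

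Let $n_1=\lfloor n/2\rfloor$, $J=\lfloor n/16\rfloor$, and $Z=(X_i)_{i>n_1}$. We may assume $k,m\le J$. The points $Y_{1:4J}$ are a uniformly random ordered selection from the retained points in the first half, of which there are at least $n_1-m$. Write $(\cdot)_j$ for the falling factorial. For $f\ge0$, summing over all selections from the first half and then removing the conditioning on $\mathcal B$ gives

$$\mathbb Ef(Y_{1:4J},Z)\le\frac{(n_1)_{4J}}{(n_1-m)_{4J}}\cdot\frac1\beta\int f\,dP^{4J+n-n_1}.$$

The ratio of falling factorials is at most $\exp(4Jm/(n_1-m-4J))\le e^{2m}$, and $1/\beta\le e^m$. Therefore

$$\mathrm{KL}\big(\mathcal L(Y_{1:4J},Z)\,\|\,P^{4J+n-n_1}\big)\le3m. \tag{5}$$

Let $Q_j=\mathcal L(Y_{j+1}\mid Y_{1:j})$ and $\kappa_j=\mathbb E\,\mathrm{KL}(Q_j\|P)$. By exchangeability, $Q_j$ is a martingale, so $\kappa_j$ is nondecreasing. The chain rule and Eq 5 give $\sum_{j<4J}\kappa_j\le3m$. Hence $\kappa_{3J}\le3m/J$.

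Given $Y_{1:j}$, every later point has law $Q_j$. The chain rule thus also gives

$$\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_{j+1:j+k}\mid Y_{1:j})\,\|\,Q_j^k\big)=\sum_{i=0}^{k-1}(\kappa_{j+i}-\kappa_j)\le k(\kappa_{j+k}-\kappa_j). \tag{6}$$

Summed over $J\le j<2J$, the right side telescopes to at most $k^2\kappa_{3J}$. Fix a $j$ in this range for which it is at most $3k^2m/J^2$. Set

$$W=Y_{1:j},\qquad Q^\circ=Q_j,\qquad R=\mathcal L(X_n\mid W).$$

*(a)* Let $V$ be the average of $h$ over $\lfloor n/2k\rfloor$ disjoint blocks of $k$ points following $Y_j$. Given the multiset of retained points, $V$ has mean $U_{-D}(h)\ge a$. Any two blocks form a uniformly random edge of the Kneser graph on $k$-subsets of $n-m$ elements. Its nontrivial normalized eigenvalues have absolute value at most $k/(n-m-k)$ (Lovász, 1979), and this bounds the correlation between two blocks. So $V$ has conditional variance $O(k/n)$, and

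$$\mathbb E(a-\mathbb E[V\mid W])_+\le\mathbb E(a-V)_+\le C\sqrt{k/n}.$$

By exchangeability, $\mathbb E[V\mid W]=\mathbb E[h(Y_{j+1:j+k})\mid W]$. By Eq 6 and Pinsker's inequality, the mean absolute difference between this and $\theta(Q^\circ)$ is at most $Ck\sqrt m/n$.

*(b)* The event $n\notin D$ has probability $1-\eta$ and is independent of $Y$. On this event $X_n=Y_{n-m}$, whose law given $W$ is $Q^\circ$.

*(c), (d)* We may take $W'$ conditionally independent of $Z$ given $W$. Permuting the second half of the sample does not change $W$, so every coordinate of $Z$ has law $\mathbb E[R\mid W']$ given $W'$. Relative entropy with respect to a product measure is superadditive, so

$$\frac n2\,\mathbb E\,\mathrm{KL}(\mathbb E[R\mid W']\,\|\,P)\le\mathbb E\,\mathrm{KL}(\mathcal L(Z\mid W')\,\|\,P^{n-n_1})=I(Z;W')+\mathrm{KL}(\mathcal L(Z)\,\|\,P^{n-n_1}).$$

The last term is at most $b$, because the density of $\mathcal L(Z)$ is at most $1/\beta$. Data processing gives (d). For $W'=W$, the middle expression is at most $3m$ by Eq 5, which gives (c). ■

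### 4.2. A separating Hájek projection

The next lemma is deterministic.

**Lemma 13** *Let $K\ge2$, $K\eta\le1/2$, and $\lambda>0$. Suppose that distributions $Q^\circ,R$ and a number $a'$ satisfy*

$$R\ge(1-\eta)Q^\circ,\qquad\theta(Q^\circ)\ge a',\qquad\theta^+_{K\eta}(P)\le a'-2K\eta\lambda.$$

*Then there are a distribution $Q$ and a number $t\in[0,2]$ such that*

$$\langle\mathrm{clip}(t\phi_Q/\lambda),R-P\rangle\ge(K-1)\eta,\qquad\mathrm{KL}(Q\|P)\le C\big(K\eta+\mathrm{KL}(R\|P)\big).$$

**Proof** Choose a continuously differentiable $g$ with $-1/\lambda\le g'\le0$ that vanishes on $[a',\infty)$ and is at least $K\eta$ on $(-\infty,a'-2K\eta\lambda]$. Put $\Delta=R-P$ and $R_u=P+u\Delta$. For a measure $\mu$ of mass $|\mu|$, write $\bar\mu=\mu/|\mu|$. For $u\in[0,1]$, define

$$d(u)=\min\Big\{\|\mu-R_u\|_1+g(\theta(\bar\mu)) :\ 0\le\mu\le P+R,\ |\mu|\ge1/4\Big\}.$$

The function $d$ is Lipschitz. Taking $\mu=(1-\eta)Q^\circ$ shows that $d(1)\le\eta$. Since $\mathrm{TV}(\bar\mu,P)\le\|\mu-P\|_1$, the hypothesis on $\theta^+_{K\eta}(P)$ gives $d(0)\ge K\eta$.

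Integrate $d'$ from the last point at which $d\ge K\eta$ up to 1. This yields a point of differentiability $u\in(0,1)$ with

$$d(u)<K\eta,\qquad-d'(u)\ge(K-1)\eta. \tag{7}$$

Let $\mu$ be a minimizer at this $u$, and set $Q=\bar\mu$. Then $|\mu|\ge1/2$, so the mass constraint is inactive. The gradient of $g(\theta(\bar\mu))$ with respect to $\mu$ is $-v$, where

$$v=t\phi_Q/\lambda,\qquad t=\lambda|g'(\theta(Q))|/|\mu|\in[0,2].$$

We have $0<R_u<P+R$ everywhere. Varying one coordinate of $\mu$ at a time therefore shows that

$$v\ge1\ \text{ where }\mu>R_u,\qquad v\le-1\ \text{ where }\mu<R_u,\qquad |v|\le1\ \text{ on }E=\{\mu=R_u\}.$$

Thus $\psi=\mathrm{clip}(v)$ equals $v$ on $E$ and equals $\mathrm{sign}(\mu-R_u)$ off $E$.

For small $s>0$, use $\mu-s\Delta\mathbb 1_E$ as a competitor at $u-s$. The $\ell_1$ term changes by $s\langle\psi\mathbb 1_{E^c},\Delta\rangle$, and the other term changes by $s\langle\psi\mathbb 1_E,\Delta\rangle+o(s)$. Hence $-d'(u)\le\langle\psi,\Delta\rangle$. With Eq 7, this proves the first claim.

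For the second claim, let $F(x)=x\log x-x+1$. Write $q=\mu/P$, $p=R/P$, and $p_u=R_u/P$, so that $0\le q\le1+p$. Where $p\le3$,

$$F(q)\le(q-1)^2\le2(q-p_u)^2+2(p-1)^2\le8|q-p_u|+12F(p).$$

Where $p>3$, we have $F(q)\le\max\{1,F(1+p)\}\le CF(p)$. Summing against $P$ and using Eq 7,

$$\tfrac12\mathrm{KL}(Q\|P)\le|\mu|\,\mathrm{KL}(Q\|P)+F(|\mu|)=\langle F(q),P\rangle\le8K\eta+C\,\mathrm{KL}(R\|P).\qquad■$$

### 4.3. Chaining the Hájek projections

Controlling a nonlinear function through the complexity of its gradients is an idea from nonlinear large deviations (Chatterjee and Dembo, 2016; Eldan, 2018). We bound this complexity by chaining mutual information, as in Asadi et al. (2018), with empirical Hájek projections as the links of the chain.

**Lemma 14** *Let $W,R$ be as in Lemma 12, and let $\lambda=\gamma/\eta$. Let $Q$ and $t\in[0,2]$ be functions of $W$ with $\mathbb E\,\mathrm{KL}(Q\|P)\le B\eta$, where $B\ge1$. Then $\psi=\mathrm{clip}(t\phi_Q/\lambda)$ satisfies*

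$$\mathbb E\langle\psi,R-P\rangle\le C\sqrt B\,\eta.$$

**Proof** We use the inequality $\sum_x(\sqrt{R'(x)}-\sqrt{P(x)})^2\le\mathrm{KL}(R'\|P)$, valid for every distribution $R'$, in two ways.

First, let $f$ be a random function determined by $W'$, and take $R'=\mathbb E[R\mid W']$. Then $\mathbb E\langle f,R\rangle=\mathbb E\langle f,R'\rangle$, and likewise for $f^2$. Factoring $R'-P$ as a difference of squares and applying Cauchy–Schwarz gives

$$\mathbb E\langle f,R-P\rangle\le\sqrt{2\,\mathbb E\|f\|^2_{P+R}}\ \sqrt{\mathbb E\,\mathrm{KL}(\mathbb E[R\mid W']\,\|\,P)}. \tag{8}$$

Second, we have $P\le2Q+2(\sqrt P-\sqrt Q)^2$ and $R\le2P+2(\sqrt R-\sqrt P)^2$ pointwise. So whenever $|f|\le2$,

$$\|f\|_{P+R}^2\le C\big(\|f\|_Q^2+\mathrm{KL}(Q\|P)+\mathrm{KL}(R\|P)\big). \tag{9}$$

Given $W$, draw $\xi_1,\xi_2,\dots$ independently from $Q$, and compute $\hat\phi_j$ from the first $j$ draws. Set $\psi_0=0$. For $\ell\ge1$, define

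$$j_\ell=4^\ell k,\qquad t_\ell=2^{-\ell}\lfloor2^\ell t\rfloor,\qquad W_\ell=(\xi_{1:j_\ell},t_\ell),\qquad\psi_\ell=\mathrm{clip}(t_\ell\hat\phi_{j_\ell}/\lambda).$$

Let $r_\ell=2^{-\ell}\sqrt k/\lambda$. Clipping is 1-Lipschitz, so Lemma 1 gives $\mathbb E\|\psi-\psi_\ell\|_Q^2\le9r_\ell^2$ for all $\ell\ge0$. By Eq 9 and Lemma 12(c),

$$\mathbb E\|\psi-\psi_\ell\|^2_{P+R}\le C(r_\ell^2+B\eta). \tag{10}$$

Since $t_\ell$ takes at most $2^{\ell+1}+1$ values,

$$I(W;W_\ell)\le\mathbb E\,\mathrm{KL}(Q^{j_\ell}\|P^{j_\ell})+2\ell\le B\eta j_\ell+2\ell. \tag{11}$$

Let $L$ be the first $\ell\ge0$ with $r_\ell^2\le B\eta$. Since $\gamma^2\ge k^2\eta/n$, we have $r_\ell^2\le\eta n/(4^\ell k)$. Hence $L\le\log(en/k)$.

For $1\le\ell\le L$, we have $B\eta<4r_\ell^2$, and $\psi_\ell-\psi_{\ell-1}$ is determined by $W_\ell$. Eqs 8, 10, and 11, together with Lemma 12(d), give

$$\mathbb E\langle\psi_\ell-\psi_{\ell-1},R-P\rangle\le Cr_\ell\sqrt{\frac{B\eta j_\ell+\ell+b}{n}}\le\frac C\lambda\left(\sqrt B\,\frac{k\sqrt m}{n}+2^{-\ell}\sqrt{\frac{k(\ell+b)}n}\right).$$

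The sum over $\ell\le L$ is at most $C\sqrt B\,\gamma/\lambda=C\sqrt B\,\eta$.

For the remainder $\psi-\psi_L$, apply Eq 8 with $W'$ consisting of $W$ and all the draws used. Eq 10 and Lemma 12(c) bound its contribution by $C\sqrt{B\eta}\sqrt\eta$. ■

### 4.4. Proofs of the upper bounds

**Proof of Theorem 11** For (ii), apply Markov's inequality to Lemma 12(a) and (c). With positive probability, $\theta(Q^\circ)\ge a-4C_1\gamma_0$ and $\mathrm{KL}(R\|P)\le24\eta$. On that event, Lemma 12(b) and Pinsker's inequality give $\mathrm{TV}(Q^\circ,P)\le\eta+\sqrt{12\eta}$. This proves (ii).

For (i), put $a'=a-2C_1\gamma_0$ and $\lambda=\gamma/\eta$. Let $K$ be a large universal constant, and take the constant in the theorem large enough that $K\eta\le1/2$. Suppose that $\theta^+_{K\eta}(P)\le a'-2K\gamma$.

The event $\theta(Q^\circ)\ge a'$ has probability at least $1/2$. On this event, take $(Q,t)$ from Lemma 13. Off it, take $Q=P$ and $t=0$. Then $\mathbb E\,\mathrm{KL}(Q\|P)\le CK\eta$, so Lemmas 13 and 14 give

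$$\frac{(K-1)\eta}{2}\le\mathbb E\langle\mathrm{clip}(t\phi_Q/\lambda),R-P\rangle\le C\sqrt K\,\eta,$$

where $C$ does not depend on $K$. This is false for large $K$. Hence $a\le\theta^+_{K\eta}(P)+2K\gamma+2C_1\gamma_0$. Since $\gamma_0\le2\gamma$, this proves (i). ■

**Proof of Theorem 4** Each $L_i$ has sensitivity at most 1, which gives privacy. We have $s_0=0$ and $s_{G+1}=m+1$. So the largest $i$ with $s_i\le(m+1)/2$ has $L_i\le(m+1)/2$. The indices with $L_i=m+1$ therefore have total probability at most $(G+1)e^{-\epsilon(m+1)/4}\le\beta/3$.

Every other index has $s_i\le m$ and $s_{i+1}\ge1$. By Eq 2,

$$\min_{|D|=m}U_{-D}(h)-\frac1G<\frac iG\le\max_{|D|=m}U_{-D}(h).$$

Now apply Theorem 11(i) to $h$ and to $1-h$, each with failure probability $\beta/3$. ■

**Proof of Theorem 7** Privacy follows as before. Let $h_*$ be the symmetrized probability that $\hat\tau$ is within $r$ of $\tau$. For this kernel, $\theta^-_\rho(P)\ge3/4$.

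Apply Theorem 11 to $1-h_*$, using part (i) under the first condition on $n$ and part (ii) under the second. In either case the radius is at most $\rho$ and the additive term is at most $1/12$. So with probability at least $1-\beta/2$, we have $U_{-D}(h_*)\ge2/3$ for all $|D|=m$.

On this event, a center within $r$ of $\tau$ has $h_z\ge h_*$ and score 0. A center farther than $3r$ from $\tau$ has $h_z\le1-h_*$ and score $m+1$. The latter centers have total probability at most $Ne^{-\epsilon(m+1)/2}\le\beta/2$. ■

## 5. Applications

### 5.1. General functionals

Moduli of continuity determine minimax rates for linear functionals over convex models, both classically (Donoho and Liu, 1991) and under local privacy (Rohde and Steinberger, 2020). In the central model, we obtain a bound with no structural assumption on the functional.

**Corollary 15** *Let $T$ map distributions on $\mathcal X$ to $[0,1]$, and let $0<r\le1$. Suppose a $k$-sample estimator $\hat T$ has error at most $r$ with probability at least $3/4$ under every distribution. Put $m=\lceil4\epsilon^{-1}\log(90/r)\rceil$. If $n\ge C(k\sqrt m\log(em)+m)$, there is an $\epsilon$-private estimator $\tilde T$ such that, for every $P$, with probability at least $0.9$,*

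$$|\tilde T-T(P)|\le2r+\sup_{\mathrm{TV}(Q,P)\le Cm/n}|T(Q)-T(P)|.$$

**Proof** We may assume $\hat T\in[0,1]$. Let $G=\lceil1/r\rceil$, and let $h_i$ be the symmetrized probability that $\hat T\ge i/G$. Run steps 3 and 4 of Algorithm 1 with $s_i=s_{\mathbf X}(h_i,1/2)$. As before, the selected index has $s_i\le m$ and $s_{i+1}\ge1$, except with probability $1/30$.

Let $w$ be the supremum in the statement, and let $[y_-,y_+]=[T(P)-r-w,\ T(P)+r+w]$. Let $h_*$ be the symmetrized probability that $\hat T$ lies in this interval. By Theorem 11(i), all $U_{-D}(h_*)$ are at least $2/3$, except with probability $1/30$. Then $s_i=0$ for $i/G\le y_-$, and $s_i=m+1$ for $i/G>y_+$. So the output is within $1/G\le r$ of the interval. ■

Up to logarithms, the private error is thus at most the two-point bound plus the non-private minimax error with $n\sqrt\epsilon$ samples.

### 5.2. Testing and prediction

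Let $\Pi$ be any set of distributions. Suppose $k$ samples suffice to distinguish distance at most $\rho$ from $\Pi$ from distance at least $2\rho$, in total variation. Such a test is $\rho$-robust both on $\Pi$ and at distance at least $3\rho$ from $\Pi$. Theorem 7 separates these two cases privately with

$$O\left(\frac{k\log(e/\epsilon)}{\sqrt\epsilon}+\frac1{\rho\epsilon}\right)$$

samples.

The same bound applies to releasing one binary prediction of a learner trained on $k$ examples, provided the prediction is $\rho$-robust to the training distribution. Private voting over disjoint training sets, as in Papernot et al. (2017), uses order $k/\epsilon$ examples.

## 6. Discussion

Once the two-point obstruction is accounted for, the worst-case overhead of privacy is $1/\sqrt\epsilon$ up to a logarithm. This holds for bounded U statistics and for arbitrary procedures with finitely many answers.

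The results have several limits. Our algorithms enumerate deletion sets and subsamples, so they are not computationally efficient. We do not know whether the logarithm in Eq 3 is needed. Theorem 4 uses the worst-case sampling error $\sqrt{k/n}$, so for degenerate kernels of small degree the bounds of Chaudhuri et al. (2024a,b) remain sharper. Finally, Theorem 8 uses a promise problem, and a smaller overhead may be possible for functionals that are Lipschitz and estimable on all distributions.

## Appendix A.1. Auxiliary results

**Proof of Lemma 1** Let $h^{(1)},\dots,h^{(k)}$ be the Hoeffding components of $h$ under $Q$, with variances $\delta_i^2$, and set $h^{(k+1)}=0$. Put $w_i=\binom ki\delta_i^2$, so that $\sum_iw_i=\mathrm{Var}(h)\le1/4$. Since $\phi_Q=kh^{(1)}$, we have $\|\phi_Q\|_Q^2=kw_1\le k/4$.

Write $U_j[\cdot]$ for a U statistic of the $j$ draws. Expanding both U statistics in the definition of $\hat\phi_j$ gives

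$$\frac{\hat\phi_j(x)-\phi_Q(x)}k=\sum_{i=1}^k\left\{\binom{k-1}iU_j[h^{(i+1)}(x,\cdot)]-\binom{k-1}{i-1}U_j[h^{(i)}]\right\}.$$

All terms are orthogonal when $x\sim Q$ independently of the draws. Using $\binom ki/\binom ji\le(k/j)^i$,

$$\mathbb E\|\hat\phi_j-\phi_Q\|_Q^2=k^2\sum_{i=1}^k\frac{\binom{k-1}i^2\delta_{i+1}^2+\binom{k-1}{i-1}^2\delta_i^2}{\binom ji}\le k\sum_{i=1}^k\Big(\frac kj\Big)^i\big((i+1)w_{i+1}+iw_i\big).$$

For $k/j\le1/2$, we have $(i+1)(k/j)^i\le2k/j$. So the right side is at most $k^2/j$. ■

**Proof of Lemma 3** By Markov's inequality, the Hamming distance exceeds $20s$ with probability at most $1/20$. Group privacy then gives $0.7\le e^{20\epsilon s}\Pr(\mathcal A(\mathbf X^0)=z)$. Summing over $z$ gives $20\epsilon s\ge\log(0.7N)\ge c\log N$. ■

**Lemma A.1** *It suffices to prove Theorem 11 for finite $\mathcal X$ and strictly positive $P$.*

**Proof** For any $\delta>0$, there is a finite partition of $\mathcal X$ into cells of positive mass such that $h'$, the conditional expectation of $h$ given the cells of its arguments, satisfies $\int|h-h'|\,dP^k\le\delta$. Any distribution on cells lifts to $\mathcal X$ by sampling from $P$ within each cell. The lift preserves total variation distance from $P$, and turns the mean of $h'$ into the mean of $h$. So $\theta^+_\rho$ for the finite problem is at most $\theta_\rho^+(P)$.

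Also, $\mathbb E\max_D|U_{-D}(h)-U_{-D}(h')|\le\binom nk\delta$. Thus each bound holds for $h$ with an extra additive $s>0$, with probability at least $1-\beta-\binom nk\delta/s$. Let $\delta\to0$ and then $s\to0$. ■

## Appendix A.2. Proof of Theorem 8

It suffices to give one construction for each term, and to use the one whose term is larger.

**The term $\log N/\rho\epsilon$.** On $\{0,\dots,N\}$, let $P_z$ put mass $10\rho$ on $z$ and the rest on 0. Any $Q$ within $\rho$ of $P_z$ gives mass at least $9\rho$ to $z$, and total mass at most $\rho$ to the other nonzero symbols. Since $k\rho\ge C$, the most frequent nonzero symbol is a $\rho$-robust estimator. A sample of size $n$ is at expected distance $10\rho n$ from the all-zero dataset. Lemma 3 gives the bound.

**The term $k\sqrt{\log N/\epsilon}$.** Collisions produce a factor $1/\sqrt\epsilon$ in private uniformity testing (Acharya et al., 2018). A collision test is not robust, because a small perturbation can create collisions. We therefore make each collision reveal a certificate that can be checked against the rest of the data.

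Let $M=\lfloor c_1k^2\rfloor$ for a small constant $c_1$. Since $k$ is large, $M\ge4k$. Let $n_*=k\sqrt{\log N/\epsilon}$, and fix an integer $H\ge2Mn_*$. A certificate is a pair $\sigma=(z,S)$ with $z\in[N]$, $S\subset[2H]$, and $|S|=H$. Identify the set of certificates with a cyclic group $\mathbb G$.

Given $\sigma=(z,S)$ and $u_1,\dots,u_M\in\mathbb G$, draw a record $(w,i,e,v)$ as follows.

- The vector $w\in[2H]^N$ has independent coordinates. The coordinate $w_z$ is uniform on $S$, and the others are uniform on $[2H]$.
- Independently, $(i,e)$ is uniform on $[M]\times\{0,1\}$, and $v=u_i+e\sigma$. We call $(i,e,u_i+e\sigma)$ a share.

Let $\mathcal P_z$ consist of these distributions, over all $S$ and $u$.

*The robust estimator.* Form three groups of $k'=\lfloor k/3\rfloor$ records. For each $v$ in the first group and $v'$ in the second, form the candidate $v'-v=(z',S')$. Accept it if $w_{z'}\in S'$ for at least $3/4$ of the third group. Output the label of any accepted candidate, or an arbitrary label if none is accepted.

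Let $Q$ be within $\rho$ of $P\in\mathcal P_z$. For $z'\ne z$ and any $S'$, we have $Q(w_{z'}\in S')\le0.51$, whereas $Q(w_z\in S)\ge0.99$. The candidates are independent of the third group. By Hoeffding's inequality, with probability at least $1-k^2e^{-ck}$, no candidate with a wrong label is accepted, and $\sigma$ is accepted if it is a candidate.

It remains to show that $\sigma$ is a candidate. Each share has $P$-mass $1/2M$, so at most $4M\rho$ shares have $Q$-mass below $1/4M$. Call $i$ intact if both its shares have $Q$-mass at least $1/4M$. At least $M/2$ indices are intact.

Since $k'\le M/4$, each draw in the first group yields the $e=0$ share of a new intact index with conditional probability at least $1/16$. With probability $1-e^{-ck}$, at least $k'/32$ such shares appear. The second group then misses all their partners with probability at most $\exp(-k'^2/128M)$. This is below $0.01$ for small $c_1$. Hence the estimator is $\rho$-robust.

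*The private lower bound.* We may assume $n\le n_*$. Let $\mathbf X^z$ be a sample from a member of $\mathcal P_z$ with $S$ and $u$ chosen uniformly. In $\mathbf X^0$, let $w$ and $(i,e)$ be uniform, and let $v=u_{i,e}$ for a table of $2M$ independent uniform elements of $\mathbb G$.

Use the same pairs $(i,e)$ in both datasets. Call a record matched if another record has the same $i$ and the opposite $e$. The expected number of matched records is at most $n^2/2M$.

Given the pairs $(i,e)$, the $v$-values of the unmatched records have the same law in both datasets, and they are independent of $S$ and of all the vectors $w$. Also, $n$ draws from a uniformly random half of $[2H]$ are within total variation $n^2/H$ of $n$ uniform draws from $[2H]$. Indeed, the two laws agree conditionally on the draws being distinct.

So there is a coupling with expected Hamming distance at most $n^2/2M+n^3/H\le n^2/M$. Lemma 3 gives $\epsilon n^2/M\ge c\log N$, as required. ■

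## Appendix A.3. Proof of Theorem 9

Let $d=n^4$ and $\delta=c_2/(A\sqrt n)$ for a small constant $c_2$. The hypotheses give $\delta\ge48\rho$ and $k\rho\ge A$.

For $\sigma\in\{\pm1\}^d$, define distributions $P_{\sigma,+}$ and $P_{\sigma,-}$ on pairs $(u,v)$. The vector $u\in\{\pm1\}^d$ has independent coordinates with means $\delta\sigma_i$. Independently, $v=0$ with probability $1-100\rho$. Otherwise $v=\pm\sigma_ie_i$, where $e_i$ is a uniformly chosen standard basis vector and the sign is that of the distribution.

Split $k$ records into a first part of size $k'=\lfloor k/2\rfloor$ and a second part. Let $\bar u$ be the sum of the $u$'s in the first part. Let $\bar v\in\{0,\pm1\}^d$ be the coordinatewise sign of the sum of the $v$'s in the second part. Let $h$ be the symmetrization of $\mathbb 1\{\bar u^\top\bar v>0\}$.

**Separation.** Let $Q$ be within $\rho$ of $P_{\sigma,+}$. Couple a $Q$-sample to a clean $P_{\sigma,+}$-sample, independently across records. Since $k\rho\ge C\log n$, the following hold except with probability $O(n^{-2})$:

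- At most $2k\rho$ records differ in each part.
- The clean second part has at least $25k\rho$ nonzero $v$'s, all in distinct coordinates.

The changed records alter at most $4k\rho$ coordinates of $\bar v$. So the support size $s$ of the observed $\bar v$ satisfies $s\ge21k\rho$, and $\sigma^\top\bar v\ge s-8k\rho\ge s/2$.

Condition on the second part. Computed from the clean first part, $\bar u^\top\bar v$ is a sum of $k's\ge k^2\rho$ independent signs, with total mean at least $k's\delta/2$. The changed records in the first part move it by at most $4k\rho s\le k's\delta/4$. Put

$$g=\delta k\sqrt\rho=\frac{c_2k}{n\sqrt{A\epsilon}}\in[c_2n^{-1/4},1].$$

With $\Phi$ the standard normal distribution function, the Berry–Esseen theorem gives

$$\theta(Q)\ge\Phi(g/4)-\frac{C}{k\sqrt\rho}-O(n^{-2})\ge\frac12+cg.$$

The last step uses $1/(k\sqrt\rho)=g/(\delta k^2\rho)\le g/A^2$. Symmetrically, $\theta(Q)\le1/2-cg$ for every $Q$ within $\rho$ of $P_{\sigma,-}$. An estimator as in the theorem, with a small enough constant, would therefore identify the sign with probability at least $3/4$.

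**Coupling.** Draw $\sigma$ uniformly. The $u$-parts of an $n$-sample have the same law under both signs. Given these parts, the $\sigma_i$ are independent, with means $\mu_i$. The quantity $\mathbb E|\mu_i|$ is the total variation distance between $n$ independent signs of mean $\delta$ and $n$ of mean $-\delta$. By Pinsker's inequality, it is at most $C\delta\sqrt n$.

Give the two datasets the same $u$-parts, the same positions of nonzero $v$'s, and the same basis vectors. Draw $\sigma$ for the first dataset and $\sigma'$ for the second from the conditional law above, coupled so that $\sigma_i\ne-\sigma_i'$ with probability $|\mu_i|$. The expected Hamming distance is at most

$$100\rho n\cdot C\delta\sqrt n=\frac{100Cc_2}{\epsilon}.$$

For small $c_2$, Lemma 3 with $N=2$ shows that no $\epsilon$-private algorithm identifies the sign with probability $3/4$. ■
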